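# DISCOUNTED GAMES WITH COMPACT ACTION SPACES AND UNOBSERVED ACTIONS NEED NOT HAVE BOREL EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

We study two-person discounted stochastic games in which the states are public but neither player observes the other's actions. We construct such a game with compact state and action spaces, continuous rewards, and a law of motion which is norm continuous in the actions. It has a Nash equilibrium from each initial state, but no pair of Borel policies is an equilibrium from all initial states. Thus the existence theorem of Mertens and Parthasarathy fails when the actions are deleted from the public history. Even with a continuous transition density, there may be no equilibrium whose policies use only a bounded number of recent states, and the set of equilibrium rewards may fail to be Borel. If the law of motion is only setwise continuous in the actions, Borel existence fails for correlated equilibria too, and a dominated game may have no stationary correlated equilibrium. All these results concern exact equilibria.

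**1. Introduction.** A two-person discounted stochastic game is given by $S,A_1,A_2,q,r_1,r_2,\beta$. Here $S$ is a Borel set of states, $A_i$ is the compact set of actions of player $i$, $q(\cdot\mid s,a_1,a_2)$ is the law of the next state, $r_i$ is the bounded reward of player $i$, and $0<\beta<1$ is the discount factor.

In this paper a policy may use all past states, the player's own past actions and private randomization. It may not use the opponent's actions. A pair of policies is an equilibrium from $s$ if neither player can increase his expected total discounted reward from $s$ by changing his policy. The problem is whether some pair of Borel policies is an equilibrium from every state.

For one player the answer is affirmative. Following Blackwell [4] and Maitra [14], Furukawa [6] obtained a Borel optimal stationary policy for compact Euclidean action sets, when the reward is continuous and the law of motion is setwise continuous in the action. He also pointed out the difference between his formulation, where the actions belong to the history, and that of Dubins and Savage [5], where only the states are recorded. For one player his theorem shows that the record of past actions is not needed.

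For several players the general existence theorem is that of Mertens and Parthasarathy [17]; see also Solan [21] and He and Sun [8]. It gives a Borel subgame-perfect equilibrium when the rewards are continuous and the law of motion is norm continuous in the actions. Its policies use the opponents' past actions. Barelli and Duggan [3] showed, for nonatomic transitions, that the present state and the preceding state and actions suffice.

The actions have been removed under further hypotheses. With a dominating measure and finitely many actions, or transitions which are mixtures of finitely many kernels, the last two states suffice (Mertens and Parthasarathy [16], Jaśkiewicz and Nowak [10]). With a dominating measure, norm continuity and public randomization, there is a stationary equilibrium (Nowak and Raghavan [18]; see also [7]). Levy [12] and Levy and McLennan [13] showed that stationary Nash equilibria can fail to exist. We know of no earlier example, satisfying the hypotheses of [17], which excludes all Borel policies based on the states.

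We show that for two players the difference between the two formulations decides the existence question. In Section 3 we construct games whose equilibria are exactly the solutions of a prescribed implicit equation. Section 4 contains the main result: a game with compact state space, continuous rewards and a law of motion norm continuous in the actions, in which a universally measurable pair of policies is an equilibrium from every state but no Borel pair is. In Section 5 we treat continuous transition densities. We show that the theorem of [10] does not extend to general norm continuous laws, even if any bounded number of states may be used, and that the set of equilibrium rewards need not be Borel. In Section 6 we assume only setwise continuity, as in [6]. Then a mediator who does not see the actions cannot restore Borel existence, and the theorem of [18] fails. Approximate equilibria are unaffected, since backward induction gives Borel Markov $\varepsilon$-equilibria (cf. [19]).

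Known failures of measurable existence have other causes: lack of continuity or compactness in the actions [4], or private information about the state (Simon [20], Hellman [9]). Our constructions use three older devices. Players who read continuation rewards through their control of the transitions occur in [12]. Fixed points are obtained by imitation, as in McLennan and Tourky [15]. The coding of Borel sets by well-founded trees is classical.

**2. Preliminaries.** We write $\mathbb N=\{1,2,\dots\}$ and $A=A_1\times A_2$, and $j$ always denotes the opponent of $i$. The set of Borel transition probabilities from $X$ to $Y$ is $Q(Y\mid X)$. The median of three numbers is denoted by med. The discount factor $\beta\in(0,1)$ is arbitrary and fixed throughout.

ASSUMPTION (I). $S$ is a compact metric space, and $A_1,A_2$ are compact subsets of the real line.

ASSUMPTION (II). The rewards $r_i$ are continuous on $S\times A$, and so is $\int w\,dq(\cdot\mid s,a)$ for each continuous $w$.

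ASSUMPTION (III). For each $s$ and each bounded Borel $w$, the integral $\int w\,dq(\cdot\mid s,a)$ is continuous in $a$.

ASSUMPTION (III\*). For each $s$, the map $a\mapsto q(\cdot\mid s,a)$ is continuous in total variation.

A (Borel) *policy* of player $i$ is a sequence of Borel maps $f_n:S^n\times[0,1]\to A_i$. The player privately draws one uniform variable $\xi$, and plays $f_n(s_1,\dots,s_n,\xi)$ at stage $n$. This is equivalent to specifying Borel conditional distributions of his action, given the states and his own earlier actions (Aumann [2]). The policy is *pure* if no $f_n$ depends on $\xi$.

For a pair $\pi$ of policies, the total reward
$$I_i(\pi)(s)=E_s^\pi\sum_{n\ge1}\beta^{n-1}r_i(s_n,a^n)$$
is a Borel function of $s$. Here $a^n\in A$ is the pair of actions at stage $n$. The pair $\pi$ is an *equilibrium from $s$* if neither player $i$ can increase $I_i(\pi)(s)$ by changing his own policy.

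It is convenient to build the games with Hilbert cubes as action spaces. The following lemma then gives Assumption (I).

LEMMA 2.1. *Suppose that $A_i$ is a countable product of compact intervals. There is a continuous map $\gamma$ of $[0,1]$ onto $A_i$. Let player $i$ choose $t\in[0,1]$, with the effect of $\gamma(t)$. Then each of* (II), (III), (III\*) *is preserved. Every old policy is the image under $\gamma$ of a new one, and a new pair is an equilibrium from $s$ if and only if its image is.*

PROOF. The map $\gamma$ exists by the Hahn–Mazurkiewicz theorem. Its right inverse $a\mapsto\min\gamma^{-1}(a)$ is lower semicontinuous, hence Borel. So policies and deviations pass in both directions without changing any reward. ∎

A *tree* is a set of finite sequences from $\mathbb N$ which is closed under taking initial segments. The empty tree is allowed. With the product topology the trees form a compact metrizable space $\mathcal T$, in which $\emptyset$ is isolated. The maps
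$$T\mapsto T_k=\{\sigma:(k,\sigma)\in T\}$$
are continuous. A tree is *well founded* if it has no infinite branch. On such trees define $\nu(T)\in\{0,1\}$ by induction on the rank:
$$\nu(T)=1\quad\text{if and only if}\quad T\ne\emptyset\ \text{ and }\ \nu(T_k)=0\text{ for all }k. \tag{2.1}$$

LEMMA 2.2. (i) *For each Borel set $B\subset\{0,1\}^{\mathbb N}$ there is a continuous $\tau:\{0,1\}^{\mathbb N}\to\mathcal T$, with well-founded values, such that $\nu\circ\tau=1_B$.*

(ii) *There is no Borel set $D\subset\mathcal T$ such that $1_D=\nu$ on all well-founded trees.*

PROOF. For clopen $B$, use the one-point tree on $B$ and the empty tree elsewhere. Suppose $\tau_k$ serves for $B_k$, for each $k$. Then the nonempty tree whose $k$th subtree is $\tau_k(x)$ serves for the complement of $\bigcup_kB_k$. This operation generates the Borel sets from the clopen sets, which proves (i).

If $D$ existed, every Borel subset of $\{0,1\}^{\mathbb N}$ would be a continuous preimage of $D$. The Borel classes of these sets would be bounded by a countable ordinal, contrary to Theorem 22.4 of [11]. ∎

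Throughout the paper we put
$$g_1(u)=u,\qquad g_2(u)=2u^2-1\qquad(-1\le u\le1).$$
For a Borel function $u:[0,1]\to[-1,1]$ let
$$N(u)=\sum_{k\ge1}2^{-k}\sum_{i=1,2}\Big|\int_0^1t^{k-1}g_i(u(t))\,dt\Big|.$$

LEMMA 2.3. *We always have $N(u)>0$. If $u(t)=\cos\omega t$ a.e., where $\omega>0$, then $N(u)\le3/\omega$.*

PROOF. If $N(u)=0$, the Weierstrass theorem gives $u=0$ and $2u^2=1$ a.e., which is impossible. For the second assertion, note that $g_2(\cos\omega t)=\cos2\omega t$, and that integration by parts gives $|\int_0^1t^{k-1}\cos\omega t\,dt|\le2/\omega$. ∎

**3. Equilibria and an implicit equation.** Let $C=[-1,1]^{\mathbb N}$, with
$$\langle b,c\rangle=\sum_k2^{-k}b(k)c(k),\qquad\|b\|^2=\langle b,b\rangle .$$
Suppose that we are given:

- a compact metric space $X$ and a weakly continuous $m\in Q(X\mid X)$;
- continuous functions $\varphi_k:X\to[-1,1]$, $k\in\mathbb N$, with $\varphi_1\equiv1$;
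- a continuous function $F:X\times C\times C\times[-1,1]\to[-1,1]$.

Let $H=\bigcup_nX^n$, and let $P_s$ be the law of the Markov chain with kernel $m$ and $s_1=s$. When $s$ is fixed, "for almost all $h$" means for $P_s$-almost all $(s_1,\dots,s_n)$, for every $n$.

DEFINITION 3.1. For a Borel function $u:H\to[-1,1]$ and $h=(s_1,\dots,s_n)$, define $x_1(h),x_2(h)\in C$ by
$$x_i(h)(k)=\int\varphi_k(s')\,g_i(u(h,s'))\,m(ds'\mid s_n).$$
We call $u$ a *solution from $s$* if, for almost all $h$,
$$u(h)=F\big(s_n,x_1(h),x_2(h),u(h)\big). \tag{3.1}$$

We associate a game with these data. Its state space is $S=X\cup\{\partial\}$, where $\partial$ is an isolated absorbing state with zero rewards. Player $i$ chooses
$$a_i=(b_i,c_i,u_i)\in C\times C\times[-1,1],$$
and we put $\|a_i\|^2=\|b_i\|^2+\|c_i\|^2+u_i^2$. Let $\varepsilon=1/100$, $\delta=\beta\varepsilon/8$, and
$$\rho(a,s')=\frac14\Big(1+\varepsilon\sum_k2^{-k}\big(b_1(k)+b_2(k)\big)\varphi_k(s')\Big).$$
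Thus $1/8\le\rho\le1/3$. For $s\in X$ the law of motion is $\rho(a,s')\,m(ds'\mid s)$ on $X$, and the remaining mass goes to $\partial$.

Let $[\,\cdot\,]$ denote truncation to $[-1,1]$, applied coordinatewise to sequences. Put
$$t_1=u_2,\qquad t_2=F\big(s,[b_1/\delta],[c_1/\delta],u_1\big),$$
and, for $s\in X$,
$$r_i(s,a)=g_i(u_j)-\frac\beta4\,[c_j(1)/\delta]-\|c_j\|^2-2\langle b_j,c_j\rangle-\big\|a_i-(0,b_j,t_i)\big\|^2. \tag{3.2}$$
Only the last term depends on $a_i$, and the point $(0,b_j,t_i)$ does not depend on $a_i$. The norm in the last term is at most $3$. Hence $|r_i|\le14$, and all total rewards are bounded by $21$. The game satisfies (II) and (III\*).

In equilibrium, $b_i$ will measure the continuation reward of player $i$, and $c_j$ will copy $b_i$. The three middle terms of (3.2) will then cancel the net contribution of the future.

For a sequence of states in $X$ and a sequence of action pairs, let
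$$L_n=\prod_{l<n}\rho(a^l,s_{l+1}),\qquad\Phi_i=\sum_{n\ge1}\beta^{n-1}L_n\,r_i(s_n,a^n).$$
Given the private variables $\xi_1,\xi_2$, the law of $(s_1,\dots,s_n)$, restricted to $X^n$, has density $L_n$ with respect to $P_s$. Therefore
$$I_i(\pi)(s)=\iiint\Phi_i\,dP_s\,d\xi_1\,d\xi_2. \tag{3.3}$$
The measure in (3.3) does not depend on the policies.

LEMMA 3.1. *For fixed states and fixed actions of player $j$, the function $\Phi_i$ is strictly concave in the sequence $(a_i^1,a_i^2,\dots)$.*

PROOF. Join two distinct sequences by a segment, and let primes denote derivatives along it. Let $d_n$ be the distance between their $n$th terms. Put $D_n=\sum_{l<n}d_l$ and $R_n=r_i(s_n,a^n)$.

The factor $\rho_l=\rho(a^l,s_{l+1})$ is affine along the segment, and $|\rho_l'|\le\varepsilon d_l/4\le2\varepsilon d_l\rho_l$. Hence
$$|L_n'|\le2\varepsilon D_nL_n,\qquad|L_n''|\le4\varepsilon^2D_n^2L_n.$$
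Also $|R_n|\le14$, $|R_n'|\le6d_n$ and $R_n''=-2d_n^2$. It follows that
$$(L_nR_n)''\le L_n\big(56\varepsilon^2D_n^2+24\varepsilon D_nd_n-2d_n^2\big)\le L_n\big(200\varepsilon^2D_n^2-d_n^2\big).$$

The Schwarz inequality gives $D_n^2\le\sum_{l<n}2^{n-l}d_l^2$. Since $L_n\le3^{l-n}L_l$ for $l<n$,
$$\sum_n\beta^{n-1}L_nD_n^2\le2\sum_l\beta^{l-1}L_ld_l^2.$$
Termwise differentiation is legitimate, because $D_n\le4n$ and $L_n\le3^{1-n}$. We obtain
$$\Phi_i''\le-(1-400\varepsilon^2)\sum_n\beta^{n-1}L_nd_n^2<0.\qquad∎$$

LEMMA 3.2. *In an equilibrium from $s\in X$, each policy agrees for almost all $(h,\xi)$ with a pure policy. These pure policies form an equilibrium from $s$.*

PROOF. Let $\{f_n\}$ be the policy of player $i$. He can generate two independent uniform variables $\xi,\xi'$ and play $\frac12\big(f_n(h,\xi)+f_n(h,\xi')\big)$. By (3.3) and Lemma 3.1, this is a strict improvement unless $f_n(h,\xi)=f_n(h,\xi')$ almost surely for all $n$. So $f_n(h,\xi)$ agrees almost surely with its coordinatewise mean over $\xi$, which defines a pure policy. By (3.3), this replacement changes no total reward, whether or not a player deviates. ∎

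THEOREM 3.1. *Let $s\in X$.*

(a) *If $\pi$ is an equilibrium from $s$, there is a solution $u$ from $s$ such that both players almost surely choose $u(h)$ as their third coordinate. Moreover $I_i(\pi)(s)=g_i(u(s))$.*

(b) *If $u$ is a solution from $s$, then the pure policies $a_i(h)=(\delta x_i(h),\delta x_j(h),u(h))$ form an equilibrium from $s$.*

PROOF. (a) By Lemma 3.2 we may assume that the policies are pure. Let $v_i(h)$ be the expected reward of player $i$ from $h$ onward, discounted to the last stage of $h$. Put
$$y_i(h)(k)=\int\varphi_k(s')\,v_i(h,s')\,m(ds'\mid s_n).$$
If player $i$ chooses $a_i=(b_i,c_i,u_i)$ at $h$ and then returns to his policy, he receives from $h$ onward
$$r_i(s_n,a)+\frac\beta4\,y_i(1)+2\delta\langle b_i+b_j,y_i\rangle. \tag{3.4}$$
Here we use the fact that the opponent's later actions depend on the states alone.

Since $21\delta<1$, the unique maximizer of (3.4) is $(\delta y_i,b_j,t_i)$, which is a Borel function of $h$. Switching to it at stage $n$ alone cannot be profitable, and $L_n>0$. Hence, for almost all $h$,
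$$b_i=\delta y_i,\qquad c_i=b_j,\qquad u_i=t_i\qquad(i=1,2). \tag{3.5}$$
In particular $u_1=u_2$ almost everywhere; put $u=u_1$.

Under (3.5) we have $c_j=b_i=\delta y_i$, so that
$$r_i=g_i(u)-\frac\beta4[y_i(1)]-2\delta^2\|y_i\|^2-2\delta\langle b_j,y_i\rangle.$$
Substitution in (3.4) gives
$$v_i=g_i(u)+\frac\beta4\big(y_i(1)-[y_i(1)]\big). \tag{3.6}$$
Let $M$ be the essential supremum of $|v_i|$ over histories of all lengths. Then $|y_i(1)|\le M$ almost everywhere, and (3.6) gives $M\le1+\frac14(M-1)^+$. Thus $M\le1$.

Consequently $v_i=g_i(u)$ and $y_i=x_i$ almost everywhere. By (3.5), $b_1/\delta=x_1$ and $c_1/\delta=x_2$. The equation $u_2=t_2$ is therefore (3.1).

(b) Let player $j$ use the stated policy, and put $y_i=x_i$ in (3.4). By (3.1) and the computation above, for almost all $h$ the maximum of (3.4) is $g_i(u(h))$, and it is attained at $a_i(h)$. Thus, for almost all $h$ and every $a_i$,
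$$r_i(s_n,a)+\beta\int\rho(a,s')\,g_i(u(h,s'))\,m(ds'\mid s_n)\le g_i(u(h)),$$
with equality for $a_i=a_i(h)$. For any policy of player $i$, multiply this inequality by $\beta^{n-1}L_n$, integrate as in (3.3), and sum over $n$. The sum telescopes to $I_i\le g_i(u(s))$, with equality for the stated policy. ∎

**4. Nonexistence of a Borel equilibrium.** We now choose the data so that (3.1) carries out the recursion (2.1). That recursion is discontinuous, because it must distinguish a sequence of zeros from a sequence whose first $1$ occurs very late. Lemma 2.3 allows a continuous $F$ to make this distinction.

Let $X$ be the disjoint union of $\mathcal T$ and $\mathcal T\times[0,1]$. From either $T$ or $(T,t)$, the kernel $m$ moves to $T_k$ with probability $2^{-k-1}$; probabilities of coinciding subtrees are added. With probability $1/2$ it moves to $(T,t')$, where $t'$ is uniform on $[0,1]$. This kernel is weakly continuous.

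Let $\varphi_1\equiv1$, and let $\varphi_2$ be the indicator of $\mathcal T$. For $k\ge3$ let $\varphi_k=0$ on $\mathcal T$ and $\varphi_k(T,t)=t^{k-3}$. For $x_1,x_2\in C$ put
$$\alpha=\max(x_1(2),0),\qquad z=\sum_{k\ge3}2^{-k}\big(|x_1(k)|+|x_2(k)|\big),$$
and define
$$F(s,x_1,x_2,u)=\begin{cases}0,&s=\emptyset,\\ \operatorname{med}(0,\;u+z-\alpha,\;1),&s=T\ne\emptyset,\\ (1-\alpha)u+\alpha\cos(t/\alpha),&s=(T,t).\end{cases}$$
Here $\alpha\cos(t/\alpha)$ is read as $0$ when $\alpha=0$. The function $F$ is continuous. The equation $u=F$ has the following two properties.

(4.1) At $T\ne\emptyset$, its only root is $u=1$ if $z>\alpha$, and its only root is $u=0$ if $z<\alpha$.

(4.2) At $(T,t)$, its only root is $u=\cos(t/\alpha)$ if $\alpha>0$. Every $u$ is a root if $\alpha=0$.

Finally, if $h$ ends in $T$, then
$$z(h)=\tfrac18\,N\big(t\mapsto u(h,(T,t))\big). \tag{4.3}$$

LEMMA 4.1. *If $T$ is well founded and $u$ is a solution from $T$, then $u(T)=\nu(T)$.*

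PROOF. This is clear for the empty tree. Let $T\ne\emptyset$, and assume the assertion for all $T_k$.

By Fubini's theorem, the continuation of $u$ after almost any history is a solution from the last state of that history. Hence $u=\nu(T_k)$ at the history $(T,T_k)$, and at $(T,(T,t),T_k)$ for almost all $t$. It follows that $\alpha$ has the same value
$$\alpha_0=\sum_k2^{-k-1}\nu(T_k)$$
at the history $(T)$ and at almost all histories $(T,(T,t))$.

If $\nu(T)=1$, then $\alpha_0=0$. Lemma 2.3 and (4.3) give $z(T)>0$, so $u(T)=1$ by (4.1).

If $\nu(T)=0$, then $\alpha_0>0$. By (4.2), $u(T,(T,t))=\cos(t/\alpha_0)$ for almost all $t$. Lemma 2.3 and (4.3) give $z(T)\le3\alpha_0/8<\alpha_0$, so $u(T)=0$ by (4.1). ∎

LEMMA 4.2. *There is a function $u$ satisfying* (3.1) *at every history, such that $u,x_1,x_2$ are measurable for the $\sigma$-field generated by the analytic sets. For each initial state, these functions are Borel on the histories accessible from it.*

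PROOF. Let $G$ be the set of trees $T$ having a subset $R$ with the following properties: $R$ consists of sequences of even length; $R$ contains the empty sequence; and every immediate successor in $T$ of a member of $R$ has an immediate successor in $R$. The set $G$ is analytic. A nonempty tree $T$ belongs to $G$ if and only if, for each $k$, either $T_k=\emptyset$ or $(T_k)_l\in G$ for some $l$.

Put $\nu_0=1_G$. Let $\nu_1(T)=1$ if $T\ne\emptyset$ and no $T_k$ belongs to $G$, and let $\nu_1(T)=0$ otherwise. Then, for $e=0,1$ and all trees $T$,
$$\nu_e(T)=1\quad\text{if and only if}\quad T\ne\emptyset\ \text{ and }\ \nu_{1-e}(T_k)=0\text{ for all }k. \tag{4.4}$$

Let $h=(s_1,\dots,s_n)$ end in $T$ or $(T,t)$. Let $e$ be the parity of the number of $l\ge2$ with $s_l\in\mathcal T$, and put $\alpha_h=\sum_k2^{-k-1}\nu_{1-e}(T_k)$. If $s_n=T$, set $u(h)=\nu_e(T)$. If $s_n=(T,t)$, set $u(h)=\cos(t/\alpha_h)$ when $\alpha_h>0$, and $u(h)=0$ otherwise.

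A move to $T_k$ changes the parity, so $\alpha(h)=\alpha_h$. A move to $(T,t')$ changes neither the parity nor $\alpha_h$. Equation (3.1) now follows from (4.1)–(4.4) and Lemma 2.3.

The quantities $u(h),x_1(h),x_2(h)$ are Borel functions of $h$ and of the numbers $\nu_0,\nu_1$ at $T,T_1,T_2,\dots$. Only countably many trees are accessible from a given initial state. These two facts give the measurability assertions. ∎

THEOREM 4.1. *For each $\beta\in(0,1)$ there is a two-person game with unobserved actions, with $A_1=A_2=[0,1]$, satisfying Assumptions* (I), (II), (III\*) *and having the following properties.*

(a) *There is an equilibrium from each state. In fact, one pair of pure universally measurable policies is an equilibrium from every state.*

(b) *For each Borel set $B\subset\{0,1\}^{\mathbb N}$ there is a continuous $\tau:\{0,1\}^{\mathbb N}\to S$ such that every equilibrium from $\tau(x)$ gives player 1 the total reward $1_B(x)$.*

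(c) *No pair of Borel policies is an equilibrium from every state.*

PROOF. Take the game of Section 3 for the present data, and apply Lemma 2.1. Part (a) follows from Lemma 4.2 and Theorem 3.1(b).

By Theorem 3.1(a) and Lemma 4.1, every equilibrium from a well-founded tree $T$ gives player 1 the total reward $\nu(T)$. Lemma 2.2(i) now gives (b).

If a Borel pair $\pi$ were an equilibrium from every state, the Borel set $\{T:I_1(\pi)(T)=1\}$ would contradict Lemma 2.2(ii). This proves (c). ∎

REMARK. When the actions are observed, the same game has a Borel subgame-perfect equilibrium, by [17]. There the continuation may be chosen after the actions are known, so only finitely many integrals have to be matched at a time, and Lyapunov's convexity theorem applies. With unobserved actions one continuation must serve for all actions. Lemma 2.3 shows that the set of attainable sequences of integrals is then not closed.

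**5. Games with a continuous transition density.** The transition laws in Section 4 have no common dominating measure. In this section we show that deleting the actions also has strong consequences when there is a continuous density.

Let $X=[0,1]$, let $m(\cdot\mid s)$ be Lebesgue measure for every $s$, and let $\varphi_k(t)=t^{k-1}$. For any $F$, Section 3 and Lemma 2.1 give a game satisfying (I), (II), (III\*). Its law of motion has a jointly continuous density with respect to the sum of Lebesgue measure and a unit mass at $\partial$. We call it a *game on the interval*.

DEFINITION 5.1. A policy is *forgetful* if there are integers $n(l)\le l$, with $n(l)\to\infty$, such that the action at stage $l$ is drawn from a distribution depending only on $l$ and $(s_{n(l)},\dots,s_l)$.

Stationary policies, Markov policies and the stationary almost Markov policies of [10] are forgetful. So is every policy which uses only the time and a bounded number of recent states.

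THEOREM 5.1. *There is a game on the interval such that, in every equilibrium from any $s\in[0,1]$, neither policy is forgetful.*

PROOF. Put
$$z=\frac12\sum_k2^{-k}\big(|x_1(k)|+|x_2(k)|\big),\qquad F(t,x_1,x_2,u)=(1-z)u+z\cos(3t/z),$$
with $F=u$ when $z=0$. Consider an equilibrium and its solution $u$ from Theorem 3.1(a). Write $U_n$ and $Z_n$ for $u(h)$ and $z(h)$ on histories of length $n$. Then
$$Z_n=\tfrac12N\big(U_{n+1}(s_1,\dots,s_n,\cdot)\big)\in(0,1], \tag{5.1}$$
by Lemma 2.3. Hence (3.1) gives
$$U_n=\cos(3s_n/Z_n)\quad\text{a.s.} \tag{5.2}$$

Suppose that one policy is forgetful, and fix $n$. For some $l\ge n$, the variable $U_l$ is almost surely a function of $(s_n,\dots,s_l)$. If $l>n$, then (5.1), (5.2) and Fubini's theorem show that $U_{l-1}$ is almost surely a function of $(s_n,\dots,s_{l-1})$. By descending induction, $U_n$ is almost surely a function of $s_n$ alone.

This holds for every $n$, so by (5.1) each $Z_n$ is almost surely a positive constant. Now (5.1), (5.2) and Lemma 2.3 give $Z_n\le Z_{n+1}/2$. Thus $0<Z_1\le2^{-n}$ for all $n$, a contradiction. ∎

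An equilibrium of the game with observed actions, whose policies use only the states, is also an equilibrium in our sense. So no pair of forgetful policies is an equilibrium of this game from $s\in[0,1]$, even when the actions are observed.

Abreu, Pearce and Stacchetti [1] proved that the set of pure sequential equilibrium rewards is compact in their model of repeated games, which has finitely many actions and a public signal with a density. The next theorem shows how different the present situation is.

THEOREM 5.2. *For every nonempty analytic set $E\subset[-\frac12,\frac12]$ there is a game on the interval in which, from each $s\in[0,1]$, the set of equilibrium total rewards of player 1 is $E\cup\{-1,1\}$. In particular, this set need not be Borel.*

PROOF. Write $E=f(\mathbb N^{\mathbb N})$ with $f$ continuous, and let $K=(\mathbb N\cup\{\infty\})^{\mathbb N}$.

For $\kappa\in K$ we define a function $\psi_\kappa$ on $[0,1]$, with $\psi_\kappa(0)=1$. If $\kappa(l)$ is finite, divide $(2^{-l},2^{1-l}]$ into $\kappa(l)$ equal intervals. Let $\psi_\kappa=-1$ on the first eighth of each, and $\psi_\kappa=1$ on the rest. If $\kappa(l)=\infty$, let $\psi_\kappa=3/4$ on $(2^{-l},2^{1-l}]$.

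The moment map $\mu(\kappa)(k)=\int t^{k-1}\psi_\kappa(t)\,dt$ is continuous and injective. It is therefore a homeomorphism of the compact space $K$ into $C$. Let
$$\Gamma=\big(C\times\{-1,1\}\big)\cup\overline{\{(\mu(\kappa),f(\kappa)):\kappa\in\mathbb N^{\mathbb N}\}}.$$
Choose a compatible metric $d\le1$ on $C\times[-1,1]$, and put
$$F(s,x_1,x_2,u)=u+(1-u)\,d\big((x_1,u),\Gamma\big).$$
Then (3.1) says exactly that $(x_1(h),u(h))\in\Gamma$.

The constants $\pm1$ are solutions. For $\kappa\in\mathbb N^{\mathbb N}$ another solution is given by $u(s)=f(\kappa)$, $u(s,t)=\psi_\kappa(t)$, and $u=1$ on longer histories.

Conversely, let $u$ be a solution from $s$ with $u(s)\ne\pm1$. There are $\kappa_n\in\mathbb N^{\mathbb N}$ and $\kappa\in K$ with
$$\kappa_n\to\kappa,\qquad f(\kappa_n)\to u(s),\qquad x_1(s)=\mu(\kappa).$$
Thus $u(s,\cdot)=\psi_\kappa$ a.e. But $u(s,t)\in[-\frac12,\frac12]\cup\{-1,1\}$ for almost all $t$, so the value $3/4$ is excluded. Hence $\kappa\in\mathbb N^{\mathbb N}$, and $u(s)=f(\kappa)\in E$. Theorem 3.1 completes the proof. ∎

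**6. Correlated equilibria under setwise continuity.** The preceding games depend on the inequality $N(u)>0$, which averaging over a public random signal would destroy. In this section we assume only (III), the continuity condition of [6], and give a game in which correlation does not help.

DEFINITION 6.1. A *mediator* draws a uniform variable $\omega$. At stage $n$ he sends each player a private real signal, which is a Borel function of $(s_1,\dots,s_n,\omega)$. Each player acts according to Borel functions of the states and of his own signals so far. The mediator and these rules form a *correlated equilibrium from $s$* if neither player gains by changing his rules. Private and public randomization are special cases.

DEFINITION 6.2. Let $\eta\in Q(A\mid S)$, and let $v_i$ be the total rewards when the action pair is always drawn from $\eta(\cdot\mid s)$. We call $\eta$ a *stationary correlated equilibrium* if, for each $s$, the measure $\eta(\cdot\mid s)$ is a correlated equilibrium of the one-stage game with rewards $r_i(s,a)+\beta\int v_i\,dq(\cdot\mid s,a)$. The equilibria of [18] are of this kind.

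The state space is the disjoint union of $\mathcal T$, $\mathcal T\times[-1,1]$ and an absorbing state $\partial$ with zero rewards. Player 1 chooses $(c,u)\in[0,1]^{\mathbb N}\times[-1,1]$, and player 2 chooses $e\in\{0,1\}$. Put $\lambda=1/100$ and
$$|c|=\sum_k2^{-k}c(k),\qquad\theta_c(t)=\sin(t/|c|)\ \text{ for }c\ne0,\qquad\theta_0=0.$$

At the empty tree the rewards are $r_1=-1$ and $r_2=0$, and the next state is $\partial$. From a nonempty tree $T$, and from any $(T,t)$, the state moves to $T_k$ with probability $\lambda2^{-k}(1+c(k))$. From a nonempty tree $T$ it also moves to $(T,t)$ with density
$$\frac\lambda2\Big(1+\frac e2\,\theta_c(t)\Big),\qquad-1\le t\le1.$$
All remaining mass goes to $\partial$. The rewards are
$$r_1=1-2e-\tfrac12\beta\lambda\|c\|^2,\qquad r_2=-\beta\lambda e/20\qquad\text{at }T\ne\emptyset,$$
$$r_1=-|c|\,(u-\theta_c(t))^2-\tfrac12\beta\lambda\|c\|^2,\qquad r_2=u\qquad\text{at }(T,t).$$

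Assumptions (II) and (III) hold; at $c=0$ this follows from the Riemann–Lebesgue lemma. For each state, the transition laws for different actions are mutually equivalent. Thus "almost surely" has the same meaning under all policies, for events concerning $\omega$ and finitely many states.

The probability of avoiding $\partial$ in one step is at most $3\lambda$. So the total rewards are bounded by $6$ for player 1 and by $2$ for player 2. Consequently:

(6.1) If player 2 chooses $e$ at $T\ne\emptyset$, the total reward of player 1 from $T$ differs from $1-2e$ by less than $1/2$.

(6.2) If player 1 chooses $u$ at $(T,t)$, the total reward of player 2 from $(T,t)$ differs from $u$ by at most $4\lambda$.

LEMMA 6.1. *Let $T\ne\emptyset$. Suppose that a move to $T_k$ is worth $V_k$ to player 1, where $(V_k)$ is bounded. Put $c^*(k)=\operatorname{med}(0,V_k,1)$.*

(i) *At $(T,t)$, an action $(c,u)$ is best for player 1 if and only if $c=c^*$ and, in case $c^*\ne0$, $u=\theta_{c^*}(t)$. Whatever $e$ is, his play from $T$ is best if and only if he chooses $c^*$ at $T$ and a best action at almost all $(T,t)$.*

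(ii) *If he plays in this way, and all later play is held fixed, then player 2 strictly prefers $e=0$ at $T$ when $c^*=0$, and $e=1$ when $c^*\ne0$.*

PROOF. (i) The function
$$c\mapsto\beta\lambda\sum_k2^{-k}\Big((1+c(k))V_k-\tfrac12c(k)^2\Big)$$
has the unique maximizer $c^*$. Let $W$ be its maximum. The first assertion follows, and the best total reward from $(T,t)$ is $W$ for every $t$.

Since $\theta_c$ is odd, the probability of moving from $T$ to $\{T\}\times[-1,1]$ is $\lambda$ for all actions. The density of this move is positive. Hence the total reward from $T$ is at most $1-2e+(1+\beta\lambda)W$, with equality exactly in the stated case.

(ii) Let $w(t)$ be the continuation reward of player 2 at $(T,t)$. His gain from choosing $e=1$ instead of $e=0$ is
$$\beta\lambda\Big(-\frac1{20}+\frac14\int_{-1}^1\theta_{c^*}(t)\,w(t)\,dt\Big).$$
This is negative if $c^*=0$. If $c^*\ne0$, then $0<|c^*|\le1$, so $\int_{-1}^1\theta_{c^*}^2\,dt\ge1/2$. By (6.2) the integral in the gain is at least $1/2-8\lambda=0.42$, and the gain is positive. ∎

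THEOREM 6.1. *For each $\beta\in(0,1)$ there is a game with $A_1=[0,1]$ and $A_2=\{0,1\}$, satisfying Assumptions* (I), (II), (III) *and having the following properties.*

(a) *With unobserved actions, no Borel mediator and rules form a correlated equilibrium from every state.*

(b) *There is a compact set of states, closed under the law of motion, on which the transitions have bounded densities with respect to one finite measure. The game restricted to this set has no stationary correlated equilibrium.*

PROOF. The replacement of the Hilbert cube by $[0,1]$ in Lemma 2.1 also applies to correlated equilibria, since deviations lift through the Borel right inverse. It is therefore enough to consider the game above.

(a) Fix a well-founded tree $T^0$ and a correlated equilibrium from it. Only countably many trees are accessible. Consider the one-person process in which player 2 chooses $e=1-\nu(T)$ at each accessible nonempty tree $T$. Let $V$ be the optimal return of player 1 in this process. It is attained by the stationary policy described in Lemma 6.1(i), with $V_k=V(T_k)$. By (6.1) and $V(\emptyset)=-1$,
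$$V(T)>0\quad\text{if and only if}\quad\nu(T)=1. \tag{6.3}$$

We claim that in the correlated equilibrium player 2 almost surely chooses $1-\nu(T)$ at each accessible nonempty $T$. Assume this for all nonempty trees below $T$. Then, for almost every $\omega$ and almost every history leading through $T$ to $T_k$, the continuation reward of player 1 is at most $V(T_k)$. He can attain this bound without knowing $\omega$.

The best play in Lemma 6.1(i), for $V_k=V(T_k)$, does not depend on $e$. By switching to it on arrival at $T$, and playing optimally afterwards, player 1 therefore attains his largest possible continuation reward for almost every $\omega$. This switch is not profitable, so he almost surely plays in that way already.

By (2.1) and (6.3), $c^*=0$ if and only if $\nu(T)=1$. Let player 2 change his action at $T$ to $1-\nu(T)$, and keep all his other rules. By Lemma 6.1(ii) this is a strict improvement, unless he already chooses that action almost surely. The claim follows by induction on the rank.

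Thus the equilibrium reward of player 1 from $T^0$ is $V(T^0)$. Suppose that one Borel mediator and rules formed a correlated equilibrium from every state. The set of trees from which player 1 has a positive total reward would be Borel, and by (6.3) it would contradict Lemma 2.2(ii).

(b) Let $T$ be the tree of all finite sequences, so that $T_k=T$ for every $k$. The compact set $\{T,\partial\}\cup(\{T\}\times[-1,1])$ is closed under the law of motion. Its transitions have bounded densities with respect to the sum of Lebesgue measure and the unit masses at $T$ and $\partial$.

Suppose that a stationary correlated equilibrium exists, and apply Lemma 6.1 with $V_k=v_1(T)$. At $(T,t)$ the one-stage reward of player 1 does not depend on $e$, so he chooses a best action there. At $T$ he then chooses $c^*$, which is best against both values of $e$.

If $v_1(T)>0$, then $c^*\ne0$. Player 2 chooses $e=1$, and (6.1) gives $v_1(T)<0$. If $v_1(T)\le0$, then $c^*=0$. Player 2 chooses $e=0$, and (6.1) gives $v_1(T)>0$. Both cases are impossible. ∎
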